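\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ev}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of a Corrected Robust Stability Test for
Quantum Systems with a Nonlinear Coupling Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Petersen, Ugrinovskii and James on
robust mean square stability of a linear quantum system whose coupling
operator has a sector bounded perturbation with bounded first and second
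derivatives. The theorem is false as stated: an unstable two-mode system
passes its scaled strict bounded real test, and lowering the threshold of
the test does not repair it. We give a short proof of the same conclusion,
for the same perturbations, under a corrected test which includes the
conjugate input and output channels. The corrected test holds whenever the
structured Riccati solution required by the original proof exists.
\end{abstract}

\section{Introduction}\label{sec:intro}
Absolute stability theory reduces the stability of a linear system with a
sector bounded nonlinearity to a bound on a transfer function; e.g., see
\cite{KHA,ZDG}. Petersen, Ugrinovskii and James developed quantum versions
of this theory for perturbations of the Hamiltonian \cite{PUJa} and of the
coupling operator \cite{PUJ}. The main result of the latter paper,
\cite[Theorem 2]{PUJ}, asserts that a scaled strict bounded real condition
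implies robust mean square stability. Our purpose is to simplify its proof.

This cannot be done for the statement as printed, because that statement is
false. The proof in \cite{PUJ} takes from the strict bounded real lemma a
Riccati solution with a particular block symmetry, and such a solution need
not exist. We give counterexamples, and we prove the theorem with one
change: the transfer function in the hypothesis is doubled up to include the
conjugate channels. The nominal systems, the perturbation set, the three
scalings and the conclusion are unchanged. The new hypothesis holds whenever
the symmetric solution exists, so every case reached by the original
argument is covered. We know of no earlier correction or alternative proof.

A number of papers have used the dissipation theory of \cite{JG} to study
uncertain quantum systems; e.g., see \cite{PUJa,PUJ,PET,XPD}. For quadratic
Hamiltonian perturbations, doubled-up channels already appear in
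\cite[Theorem 3]{PUJa}, and \cite[Theorem 1]{XPD} takes a symmetric Riccati
solution as a hypothesis. From \cite{PUJa,PUJ} we keep the use of a quadratic
Lyapunov operator and the commutator formula of Lemma~\ref{L:chain}.
Estimates in root mean square norms were used for quantum networks in
\cite{DJ}.

The simplification comes from working modulo terms of at most linear growth,
which a strict Riccati inequality absorbs. Modulo such terms, the second
derivative of the nonlinearity drops out, and a linear operator has the same
mean square as its adjoint. Hence \emph{any} positive definite Riccati
solution can be used, with no symmetry requirement, and one Cauchy--Schwarz
estimate controls the perturbation. The intermediate uncertainty class of
\cite{PUJ}, its general stability theorem, its two auxiliary scalings and
its evaluation of the ordering constants are not needed. The only external
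theorem used is the classical strict bounded real lemma.

Section~\ref{sec:systems} gives the basic estimate, and recovers from it the
general result \cite[Theorem 1]{PUJ}, which is correct as stated.
Section~\ref{sec:nonlinear} describes the perturbations.
Section~\ref{sec:linear} proves the corrected theorem and compares its
hypothesis with the original one. The counterexamples are in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\section{Quantum Systems}\label{sec:systems}
Let $(S,L,H)$ be an open quantum system with $S=I$ and scalar coupling
operator $L=L_1+L_2$, where $L_1$ is known and $L_2$ is uncertain.
Expectations evolve by $\frac{d}{dt}\ev{X(t)}=\ev{\G(X)(t)}$, where
\begin{equation}\label{gen}
\G(X)=-i[X,H]+\tfrac12L^*[X,L]+\tfrac12[L^*,X]L .
\end{equation}
We write $\G_1$ for the nominal generator, in which $L_1$ replaces $L$. For
$c>0$ and $\lambda\ge0$, integrating the derivative of $e^{ct}\ev{V(t)}$
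gives, as in \cite[Lemma 3.4]{JG},
\begin{equation}\label{gronwall}
\G(V)+cV\le\lambda\quad\Longrightarrow\quad
\ev{V(t)}\le e^{-ct}\ev{V}+\lambda/c\quad\forall t\ge0 .
\end{equation}
We work under the conventions of \cite{PUJ}: the evolution is taken to
exist, operators are manipulated algebraically on a common domain, and power
series may be commuted term by term.

The symbol $^*$ denotes the adjoint, $^\#$ the entrywise adjoint or complex
conjugate, and $^\dagger$ the transpose of $^\#$. Given a state and a column
$z$ of operators, put $\|z\|=\ev{z^\dagger z}^{1/2}$. Operator inequalities
will be proved by taking expectations in an arbitrary state.

\begin{lemma}\label{L:cs}
For every self-adjoint $V$ and every state,
\[
\ev{\G(V)-\G_1(V)}\le
\|L_2\|\,\|[V,L_1]\|+\bigl(\|L_1\|+\|L_2\|\bigr)\|[V,L_2]\| .
\]
\end{lemma}

\noindent{\em Proof:}
Since $[L^*,V]=[V,L]^*$, the left side equals
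$\operatorname{Re}\ev{L_2^*[V,L_1]+L^*[V,L_2]}$. Apply the Cauchy--Schwarz
and triangle inequalities. \hfill$\Box$

\subsection{Commutator Decomposition}
Lemma~\ref{L:cs} gives \cite[Theorem 1]{PUJ} with its original constants.
We record this here, although it is not used later.

\begin{theorem}\label{T:general}
Let $V\ge0$ be self-adjoint, $\gamma>0$ and
$\delta_1,\delta_2,\delta_3\ge0$. Suppose that
$[V,L_2]=w_1[V,\zeta]+\mu w_2$ for a constant $\mu$ and operators
$\zeta,w_1,w_2$ with
\[
L_2^*L_2\le\gamma^{-2}\zeta^*\zeta+\delta_1,\qquad
w_1^*w_1\le\delta_2,\qquad w_2^*w_2\le\delta_3 .
\]
Suppose also that, for some $c,\tau_1,\dots,\tau_5>0$ and
$\tilde\lambda\ge0$,
\begin{multline*}
\G_1(V)+\frac{\tau_1^2+\tau_2^2}{2}L_1^*L_1
+\frac{\delta_2}{2}\bigl(\tau_1^{-2}+\tau_4^{-2}\bigr)[V,\zeta]^*[V,\zeta]\\
+\frac{\tau_3^2+\tau_4^2+\tau_5^2}{2\gamma^2}\zeta^*\zeta
+\frac{[V,L_1]^*[V,L_1]}{2\tau_3^2}+cV\le\tilde\lambda .
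\end{multline*}
Then $\ev{V(t)}\le e^{-ct}\ev{V}+\lambda/c$ for all $t\ge0$, where
\[
\lambda=\tilde\lambda+\tfrac12\delta_3|\mu|^2(\tau_2^{-2}+\tau_5^{-2})
+\tfrac12\delta_1(\tau_3^2+\tau_4^2+\tau_5^2).
\]
\end{theorem}

\noindent{\em Proof:}
Put $\alpha=\sqrt{\delta_2}\,\|[V,\zeta]\|$ and
$\beta=\sqrt{\delta_3}\,|\mu|$. Then $\|[V,L_2]\|\le\alpha+\beta$, so
\[
\ev{\G(V)-\G_1(V)}\le\|L_1\|\alpha+\|L_1\|\beta
+\|L_2\|\,\|[V,L_1]\|+\|L_2\|\alpha+\|L_2\|\beta .
\]
Bound the $j$th product by $rs\le\frac12(\tau_j^2r^2+\tau_j^{-2}s^2)$ and use
$\|L_2\|^2\le\gamma^{-2}\|\zeta\|^2+\delta_1$. The hypothesis then gives
$\G(V)+cV\le\lambda$, and (\ref{gronwall}) applies. \hfill$\Box$

\section{Non-linear Perturbation Coupling Operators}\label{sec:nonlinear}
Let $a$ be a column of $n$ annihilation operators, and put
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\qquad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
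\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},
\]
with block sizes fixed by the context. Then
\begin{equation}\label{ccr}
[x_j,x_k^*]=J_{jk},\qquad x^\#=\Sigma x .
\end{equation}
We call an operator \emph{linear} if it is a linear combination of the
$x_j$. The commutator of two linear operators is a constant. In particular,
for a column $z$ of linear operators,
\begin{equation}\label{order}
\|z^\#\|^2-\|z\|^2=\textstyle\sum_j[z_j,z_j^*]
\quad\text{does not depend on the state.}
\end{equation}

Fix a scalar linear operator $\zeta=\tilde Ex$, where
$\tilde E=[E_1\ \ E_2]$, and constants $\gamma>0$ and
$\delta_1,\delta_2,\delta_3\ge0$. As in \cite{PUJ}, $\W_2$ is the set of
power series $L_2=f(\zeta)$ with complex coefficients such that
\begin{equation}\label{sector}
f(\zeta)^*f(\zeta)\le\gamma^{-2}\zeta^*\zeta+\delta_1,\qquad
f'(\zeta)^*f'(\zeta)\le\delta_2,\qquad
f''(\zeta)^*f''(\zeta)\le\delta_3 .
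\end{equation}

\begin{lemma}\label{L:chain}
Let $V=x^\dagger Px$ for a constant matrix $P$. There is a constant $\mu$,
independent of $f$, such that
$[V,f(\zeta)]=f'(\zeta)[V,\zeta]+\mu f''(\zeta)$.
\end{lemma}

\noindent{\em Proof:}
It suffices to take $V=yz$ with $y,z$ linear. Since $[y,\zeta]$ is a
constant, the Leibniz rule gives $[y,g(\zeta)]=g'(\zeta)[y,\zeta]$ for any
power series $g$, and likewise for $z$. Using this with $g=f$ and then with
$g=f'$,
\[
[yz,f]=yf'[z,\zeta]+f'[y,\zeta]z=f'[yz,\zeta]+[y,\zeta][z,\zeta]f''.
\tag*{$\Box$}
\]

\section{The Case of a Linear Nominal System}\label{sec:linear}
The nominal system is now specified by
\begin{equation}\label{nominal}
H=\tfrac12x^\dagger Mx,\quad M=M^\dagger=\Sigma M^\#\Sigma,\qquad
L_1=\tilde Nx,\quad\tilde N=[N_1\ \ N_2].
\end{equation}

\begin{definition}[\cite{PUJ}]\label{D:stable}
The uncertain system is {\em robustly mean square stable} if, for some
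$c_1,c_2>0$ and $c_3\ge0$, the bound
$\ev{x(t)^\dagger x(t)}\le c_1e^{-c_2t}\ev{x^\dagger x}+c_3$
holds for all $L_2\in\W_2$, all initial states and all $t\ge0$.
\end{definition}

For scalings $\tau_1,\tau_3,\tau_4>0$, the matrices used in \cite{PUJ} are
\begin{gather*}
N=\begin{bmatrix}\tilde N\\ \tilde N^\#\Sigma\end{bmatrix},\qquad
F=-iJM-\tfrac12JN^\dagger JN,\\
\bar B=\begin{bmatrix}
\sqrt{\delta_2(\tau_1^{-2}+\tau_4^{-2})}\,J\tilde E^\dagger&
\tau_3^{-1}J\tilde N^\dagger\end{bmatrix},\qquad
\bar C=\begin{bmatrix}\gamma^{-1}\sqrt{\tau_3^2+\tau_4^2}\,\tilde E\\
\tau_1\tilde N\end{bmatrix}.
\end{gather*}
The hypothesis of \cite[Theorem 2]{PUJ} is that $F$ is Hurwitz and
$\|G\|_\infty<1$, where $G(s)=\bar C(sI-F)^{-1}\bar B$. We adjoin the
conjugate channels $B_c=\Sigma\bar B^\#$ and $C_c=\bar C^\#\Sigma$ by setting
\[
\hat B=\frac1{\sqrt2}\begin{bmatrix}\bar B&B_c\end{bmatrix},\qquad
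\hat C=\frac1{\sqrt2}\begin{bmatrix}\bar C\\C_c\end{bmatrix}.
\]
The corrected strict bounded real condition is
\begin{equation}\label{test}
F\text{ is Hurwitz}\qquad\text{and}\qquad
\bigl\|\hat C(sI-F)^{-1}\hat B\bigr\|_\infty<1 .
\end{equation}

\begin{theorem}\label{T:main}
Let $H$ and $L_1$ be as in (\ref{nominal}), and let $L=L_1+L_2$ with
$L_2\in\W_2$. If (\ref{test}) holds for some $\tau_1,\tau_3,\tau_4>0$, then
the uncertain system is robustly mean square stable.
\end{theorem}

We use the strict bounded real lemma for complex matrices; e.g., see
\cite{ZDG,MP}. It states that $F$ is Hurwitz with
$\|C(sI-F)^{-1}B\|_\infty<1$ if and only if
$F^\dagger P+PF+PBB^\dagger P+C^\dagger C<0$ for some Hermitian $P>0$.
We also need the following identities. Unlike their counterparts in
\cite{PUJ}, they impose no block structure on $P$.

\begin{lemma}\label{L:linear}
Let $V=x^\dagger Px$ with $P$ Hermitian, and let $b\in\mathbb C^{2n}$. Then
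\begin{gather}
[b^\dagger Jx,V]=b^\dagger Px+\bigl((\Sigma b^\#)^\dagger Px\bigr)^*,
\label{comm}\\
\G_1(x)=Fx,\qquad
\G_1(V)=x^\dagger(F^\dagger P+PF)x+\text{\rm constant}.\label{drift}
\end{gather}
\end{lemma}

\noindent{\em Proof:}
For $z=b^\dagger Jx$, (\ref{ccr}) gives $[z,x^\dagger]=b^\dagger$ and
$[z,x]=\Sigma b^\#$. The Leibniz rule yields (\ref{comm}).

When $P=M$, the two terms in (\ref{comm}) are equal by (\ref{nominal}), so
$[x,H]=JMx$. By (\ref{ccr}), the columns of $JN^\dagger$ are $[x,L_1^*]$ and
$[x,L_1]$, while $JNx=(L_1,-L_1^*)^T$. Substitution in (\ref{gen}) gives
$\G_1(x)=Fx$. Finally, expanding (\ref{gen}) gives the product rule
\cite{LIN}
\[
\G_1(X^*Y)=\G_1(X)^*Y+X^*\G_1(Y)+[X,L_1]^*[Y,L_1],
\]
whose last term is a constant when $X$ and $Y$ are linear. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T:main}.}
The strict bounded real lemma, applied to $\sqrt2\hat B$ and
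$\hat C/\sqrt2$, gives a Hermitian $P>0$ and an $\eta>0$ with
\begin{equation}\label{riccati}
F^\dagger P+PF+2P\hat B\hat B^\dagger P+\tfrac12\hat C^\dagger\hat C
\le-2\eta I .
\end{equation}
Let $V=x^\dagger Px$. Write $r\preceq s$ if $r\le s+k(1+\|x\|)$ for some
$k\ge0$ independent of the state and of $L_2\in\W_2$.

By (\ref{sector}) and Lemma~\ref{L:chain}, we have
$\|L_1\|+\|L_2\|\preceq0$ and
$\|[V,L_2]\|\le\sqrt{\delta_2}\,\|[V,\zeta]\|+\sqrt{\delta_3}\,|\mu|$.
Hence Lemma~\ref{L:cs} gives
\begin{align*}
\ev{\G(V)-\G_1(V)}
&\preceq\|L_1\|\sqrt{\delta_2}\,\|[V,\zeta]\|+\|L_2\|\,\|[V,L_1]\|
 +\|L_2\|\sqrt{\delta_2}\,\|[V,\zeta]\|\\
&\le\tfrac12\bigl(\tau_1^2\|L_1\|^2+(\tau_3^2+\tau_4^2)\|L_2\|^2\bigr)
 +\tfrac12\|[\bar B^\dagger Jx,V]\|^2\\
&\preceq\tfrac12\|\bar Cx\|^2
 +\|\bar B^\dagger Px\|^2+\|(B_c^\dagger Px)^\#\|^2\\
&\preceq\tfrac12\|\hat Cx\|^2+2\|\hat B^\dagger Px\|^2 .
\end{align*}
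The second line is $rs\le\frac12(\tau^2r^2+\tau^{-2}s^2)$ with
$\tau=\tau_1,\tau_3,\tau_4$ in turn, together with the definition of
$\bar B$. The third uses (\ref{sector}), (\ref{comm}) and
$\frac12\|y+z\|^2\le\|y\|^2+\|z\|^2$. The fourth uses (\ref{order}) and
$C_cx=(\bar Cx)^\#$.

Adding $\ev{\G_1(V)}$ from (\ref{drift}) and applying (\ref{riccati}), we
obtain
\[
\ev{\G(V)}\le-2\eta\|x\|^2+k(1+\|x\|)\le-\eta\|x\|^2+\lambda,
\qquad\lambda=k+\frac{k^2}{4\eta}.
\]
If $p_-$ and $p_+$ are the extreme eigenvalues of $P$, then
$p_-x^\dagger x\le V\le p_+x^\dagger x$. Thus (\ref{gronwall}) applies with
$c=\eta/p_+$, and Definition~\ref{D:stable} holds with $c_1=p_+/p_-$,
$c_2=c$ and $c_3=\lambda/(cp_-)$. \hfill$\Box$

\medskip
We next compare (\ref{test}) with the original hypothesis. Case 1 below is
the statement which the proof in \cite{PUJ} infers from $\|G\|_\infty<1$,
and on which the rest of that proof depends.

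\begin{corollary}\label{C:compare}
Let $F$ be Hurwitz and put $G_c(s)=\bar C(sI-F)^{-1}B_c$. Condition
(\ref{test}), and hence robust mean square stability, holds in each of the
following cases.
\begin{enumerate}
\item The inequality
$F^\dagger P+PF+2P\bar B\bar B^\dagger P+\frac12\bar C^\dagger\bar C<0$
has a Hermitian solution $P>0$ with $P=\Sigma P^\#\Sigma$.
\item $\|G\|_\infty+\|G_c\|_\infty<2$. In particular, the original theorem
is valid when $\|G_c\|_\infty\le1$.
\item $M$ is block diagonal, $N_2=E_2=0$ and $\|G\|_\infty<2$.
\end{enumerate}
\end{corollary}

\noindent{\em Proof:}
The map $X\mapsto\Sigma X^\#\Sigma$ preserves products, adjoints and
definiteness. It fixes $M$ and negates $iI$, $J$ and $N^\dagger JN$, so it
fixes $F$; this symmetry is also used in \cite[Lemma 5]{PET}. In case 1, the
map turns the given inequality into the same inequality for $B_c$ and $C_c$.
The average of the two gives (\ref{riccati}), and hence (\ref{test}). In case
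2, the symmetry of $F$ gives
\[
\hat C(sI-F)^{-1}\hat B=\frac12
\begin{bmatrix}G(s)&G_c(s)\\G_c(s^*)^\#&G(s^*)^\#\end{bmatrix},
\]
whose norm is at most $\frac12(\|G\|_\infty+\|G_c\|_\infty)$. In case 3, $F$
is block diagonal, $\bar C$ is supported on the first block and $B_c$ on the
second, so $G_c=0$. \hfill$\Box$

\section{Counterexamples}\label{sec:examples}
This section shows why the hypothesis had to be changed. Take
$\gamma=\delta_2=1$ and any $\delta_1,\delta_3\ge0$, so that $L_2=\zeta$
belongs to $\W_2$. With this perturbation the system is linear, and no
question of convergence arises.

\begin{theorem}\label{T:false}
\begin{enumerate}
\item For the two-mode system
\[
H=i(a_1^*a_2-a_2^*a_1),\qquad L_1=2a_1,\qquad
\zeta=\tfrac25(a_1+a_1^*-a_2+a_2^*)
\]
and $(\tau_1,\tau_3,\tau_4)=(\frac14,4,1)$, the matrix $F$ is Hurwitz and
$\|G\|_\infty<0.95$. However, when $L_2=\zeta$, the mean square
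$\ev{x(t)^\dagger x(t)}$ grows exponentially from some coherent state. Thus
\cite[Theorem 2]{PUJ} is false.
\item For every $\rho>0$ there is a system, with a number of modes depending
on $\rho$, which has the same instability although $F$ is Hurwitz and
$\|G\|_\infty<\rho$ for suitable scalings.
\end{enumerate}
\end{theorem}

\noindent{\em Proof:}
Both examples belong to one family with $n=2m$ modes. Choose distinct
$\omega_1,\dots,\omega_m>0$ and real $\epsilon_1,\dots,\epsilon_m$. Let the
block diagonal matrix $\Omega$ and the rows $N_1,E_1,E_2$ have $j$th blocks
\[
\omega_j\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
2\sqrt{\omega_j}\,(1,0),\qquad
\epsilon_j\sqrt{\omega_j}\,(1,-1),\qquad
\epsilon_j\sqrt{\omega_j}\,(1,1),
\]
respectively. Put $M=\diag(i\Omega,-i\Omega)$, $N_2=0$ and
$(\tau_1,\tau_3,\tau_4)=(\theta,\theta^{-1},1)$ with $\theta>0$.

\smallskip\noindent{\em The nominal system.}
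Here $F=\diag(A,A)$ with $A=\Omega-\frac12N_1^TN_1$. Since
$A+A^T=-N_1^TN_1$, an eigenvector of $A$ whose eigenvalue has non-negative
real part is annihilated by $N_1$, and so is an eigenvector of $\Omega$.
But each eigenvector of $\Omega$ is a multiple of $(1,\pm i)^T$ in a single
block, and $N_1$ does not annihilate it. Hence $F$ is Hurwitz.

\smallskip\noindent{\em The transfer function.}
Let $R=(sI-A)^{-1}$, so that $(sI-F)^{-1}J=\diag(R,-R)$. The matrix
$D=\diag(1,-1,\dots,1,-1)$ satisfies $DRD=R^T$, $N_1D=N_1$ and $E_1D=E_2$.
Therefore $E_1RE_1^T=E_2RE_2^T$ and $N_1RE_1^T=E_2RN_1^T$, which gives
\[
G=\begin{bmatrix}0&\sqrt{1+\theta^2}\,g_+\\
\sqrt{1+\theta^2}\,g_-&\theta^2g_0\end{bmatrix},\qquad
g_+=E_1RN_1^T,\quad g_-=E_2RN_1^T,\quad g_0=N_1RN_1^T .
\]
Since $A-\Omega$ has rank one, $RN_1^T=(sI-\Omega)^{-1}N_1^T/d$ with
$d=1+\frac12N_1(sI-\Omega)^{-1}N_1^T$. Explicitly,
\[
d=1+2\sum_j\frac{\omega_js}{s^2+\omega_j^2},\qquad
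g_\pm=\frac2d\sum_j\epsilon_j\frac{\omega_j(s\pm\omega_j)}{s^2+\omega_j^2},
\qquad g_0=\frac{2(d-1)}{d}.
\]
On the imaginary axis $d-1$ is imaginary, so $|g_0|\le2$ and
\begin{equation}\label{Gbound}
\|G\|_\infty\le\sqrt{1+\theta^2}\,\max_\pm\|g_\pm\|_\infty+2\theta^2 .
\end{equation}

\smallskip\noindent{\em The perturbed system.}
Let $L=L_1+\zeta$ and $q=a+a^\#$. Then $-i[q,H]=\Omega q$,
$[q,L]=[L^*,q]=-(N_1+E_1-E_2)^T$ and $L+L^*=(N_1+E_1+E_2)q$. By (\ref{gen}),
$\frac{d}{dt}\ev{q(t)}=A'\ev{q(t)}$, where
\[
A'=\Omega-\tfrac12(N_1+E_1-E_2)^T(N_1+E_1+E_2).
\]
The determinant formula for a rank one update gives
\begin{equation}\label{det}
\frac{\det A'}{\det\Omega}
=1-\tfrac12(N_1+E_1+E_2)\Omega^{-1}(N_1+E_1-E_2)^T
=1-2\sum_j\epsilon_j(1+\epsilon_j).
\end{equation}
Note that $\det\Omega>0$. If (\ref{det}) is negative, then $A'$, being real
and of even order, has a positive eigenvalue. Start from a coherent state
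whose mean $\ev q$ is a corresponding real eigenvector. Then
$\ev{x(t)^\dagger x(t)}\ge\frac12|\ev{q(t)}|^2$ grows exponentially.

\smallskip\noindent{\em Part 1.}
Take $m=1$, $\omega_1=1$, $\epsilon_1=\frac25$ and $\theta=\frac14$. Then
(\ref{det}) equals $-\frac3{25}$. Also $g_\pm=\frac45(s\pm1)/(s+1)^2$, so
(\ref{Gbound}) gives $\|G\|_\infty\le\frac{\sqrt{17}}5+\frac18<0.95$.

\smallskip\noindent{\em Part 2.}
Take $\omega_j=2^j$, $\epsilon_j=(-1)^j\theta$ and an even
$m>1/(2\theta^2)$. Then (\ref{det}) equals $1-2m\theta^2<0$. By
(\ref{Gbound}), it remains to prove $\|g_\pm\|_\infty\le52\theta$ and to
choose $\theta$ small. By symmetry and continuity, it suffices to consider
$s=i\omega$ with $\omega>0$ and $\omega\ne\omega_j$. Put
\[
r_j=\frac{\omega_j\omega}{\omega_j^2-\omega^2},\qquad r=\sum_jr_j,\qquad
t_j=\min\Bigl(\frac{\omega_j}{\omega},\frac{\omega}{\omega_j}\Bigr).
\]
With at most one exception, $t_j\le2^{-1/2}$ and hence
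$|r_j|=t_j/(1-t_j^2)\le2t_j$. Summing two geometric series, the
non-exceptional $|r_j|$ total at most $4\sqrt2<6$. Thus
$\sum_j|r_j|\le|r|+12$. Next, $\omega_j^2/(\omega_j^2-\omega^2)$ lies within
$|r_j|$ of $1$ if $\omega_j>\omega$, and within $|r_j|$ of $0$ otherwise.
Since $|\sum_{\omega_j>\omega}\epsilon_j|\le\theta$ and $d=1+2ir$, it follows
that
\[
|g_\pm(i\omega)|\le\frac{2\theta\,(1+2\sum_j|r_j|)}{|1+2ir|}
\le\frac{2\theta\,(25+2|r|)}{|1+2ir|}\le52\theta .
\tag*{$\Box$}
\]

\section{Conclusions}\label{sec:conclusions}
The bounded real condition of \cite{PUJ} does not imply robust mean square
stability, and no smaller threshold independent of the number of modes makes
it sufficient. Once the conjugate channels are included, stability for the
whole perturbation set follows from one short estimate. The corrected
theorem covers every case in which the original argument applies. For
passive nominal systems with $\zeta$ depending only on annihilation
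operators, it also doubles the admissible norm. Our counterexamples use a
non-self-adjoint $\zeta$, and we have not determined whether the original
condition suffices when $\zeta$ is self-adjoint.

\begin{thebibliography}{10}
\bibitem{KHA} H.~Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice-Hall,
2002.
\bibitem{ZDG} K.~Zhou, J.~Doyle, and K.~Glover, \emph{Robust and Optimal
Control}. Prentice-Hall, 1996.
\bibitem{PUJa} I.~R. Petersen, V.~Ugrinovskii, and M.~R. James, ``Robust
stability of uncertain quantum systems,'' in \emph{Proc. American Control
Conference}, 2012. arXiv:1203.2676.
\bibitem{PUJ} I.~R. Petersen, V.~Ugrinovskii, and M.~R. James, ``Robust
stability of quantum systems with a nonlinear coupling operator,'' in
\emph{Proc. 51st IEEE Conference on Decision and Control}, 2012,
pp.~1078--1082. arXiv:1208.6061, to which our statement numbers refer.
\bibitem{JG} M.~R. James and J.~Gough, ``Quantum dissipative systems and
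feedback control design by interconnection,'' \emph{IEEE Trans. Automatic
Control}, vol.~55, no.~8, pp.~1806--1821, 2010.
\bibitem{PET} I.~R. Petersen, ``Robust stability analysis of an optical
parametric amplifier quantum system,'' arXiv:1303.6025, 2013.
\bibitem{XPD} C.~Xiang, I.~R. Petersen, and D.~Dong, ``Performance analysis
and coherent guaranteed cost control for uncertain quantum systems using
small gain and Popov methods,'' arXiv:1508.06377, 2015.
\bibitem{DJ} C.~D'Helon and M.~R. James, ``Stability, gain, and robustness in
quantum feedback networks,'' \emph{Physical Review A}, vol.~73, 053803, 2006.
\bibitem{MP} A.~I. Maalouf and I.~R. Petersen, ``Coherent $H^\infty$ control
for a class of linear complex quantum systems,'' \emph{IEEE Trans. Automatic
Control}, vol.~56, no.~2, pp.~309--319, 2011.
\bibitem{LIN} G.~Lindblad, ``On the generators of quantum dynamical
semigroups,'' \emph{Communications in Mathematical Physics}, vol.~48,
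pp.~119--130, 1976.
\end{thebibliography}
\end{document}
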